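\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\mkbold#1{\ifx#1\relax\else\expandafter\def\csname b#1\endcsname{\mathbf{#1}}\expandafter\mkbold\fi}
\mkbold ABCDFGHIKLMNOPQRSTUVWXYZabcehsuvxyz\relax
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\Proj}{\bm{\Pi}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\Del}{\bm{\Delta}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\bxi}{\bm{\xi}}
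\newcommand{\Gs}{\mathbf{G}_\star}
\newcommand{\fs}{f_\star}
\newcommand{\Pp}{\mathcal{P}_\star^\perp}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\uA}{\underline{\mathbf{A}}}
\newcommand{\uR}{\underline{\mathbf{R}}}
\newcommand{\oA}{\overline{\mathbf{A}}}
\newcommand{\oR}{\overline{\mathbf{R}}}
\newcommand{\ty}{\tilde{\mathbf{y}}}
\newcommand{\KFAC}{\texttt{KFAC}}
\newcommand{\SGD}{\texttt{SGD}}
\DeclareMathOperator{\rowsp}{rowsp}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{On the Optimality of Layer-wise Preconditioning\\ for Provable Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kronecker-factored preconditioners such as \KFAC{} are known to repair specific failures of \SGD{} in simple models of feature learning. We show that \KFAC{} is a near-optimal feature learner for every smooth Gaussian multi-index model. The network it trains is a narrow linear layer followed by polynomial features and a least-squares head. With exact gradients, the link function cancels from the \KFAC{} update, and the plateaus of gradient descent disappear. With finite batches in high dimension $d$, consider \emph{any} optimizer that trains \emph{any} network of first-layer width $m$ on the squared loss, for $T$ steps with fresh batches of size $n$. Then \KFAC{} with step size one, arbitrary initialization, and batches of size $n\cdot\mathrm{poly}(m,T,\log n)+O(d)$ matches its error in every direction and at every step, with a delay of one step. The competitor may know the link function and the input covariance. If it is not given the covariance, then on some inputs of condition number $\kappa$ it needs $\Omega(\sqrt{\kappa})$ steps at any batch size. This applies to Adam, Shampoo and Muon, whereas the guarantees for \KFAC{} do not depend on $\kappa$.
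\end{abstract}

\section{Introduction}

Layer-wise preconditioners such as \KFAC{} \citep{martens2015} and Shampoo \citep{gupta2018} were designed as cheap approximations of curvature matrices. \citet{zhang2025} proposed a statistical explanation of their success: \SGD{} learns poor features when the inputs or the target are ill-conditioned, and the two Kronecker factors of \KFAC{} are the natural corrections. They proved this in two settings, namely linear networks started close to a solution, and one step on a single-index target with a linear component.

The main obstacle in nonlinear feature learning appears in neither setting. For a general target, a direction may become visible only after others have been learned, or only through a high-degree interaction. Gradient descent then moves from saddle to saddle, with plateaus whose length is polynomial in the dimension \citep{abbe2023,bietti2023}. This leads to a first question:
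\begin{quote}\centering
\textit{What does Kronecker-factored preconditioning do on a general nonlinear target, far from any solution?}
\end{quote}
Moreover, a comparison with \SGD{} leaves open whether another step-size schedule, preconditioner or architecture would do much better. The design space is large and still growing, so we also ask:
\begin{quote}\centering
\textit{How fast can any optimizer learn features, and does a practical one attain this limit?}
\end{quote}
We answer both questions for Gaussian multi-index models, which contain both models of \citet{zhang2025}. The answer is one recursion on small positive semidefinite matrices. It bounds the progress of \KFAC{} from below and the progress of every optimizer from above.

\paragraph{Contributions.}
\begin{itemize}
\item We solve the population dynamics of \KFAC{}. They are the same for every nondegenerate link function, and converge at a rate that is independent of the dimension, the covariance and the initial overlap (Theorem~\ref{thm:pop}).
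\item We prove a finite-batch guarantee for one step of \KFAC{} from an arbitrary state (Theorem~\ref{thm:step}), and a matching limit for all optimizers and architectures (Theorem~\ref{thm:limit}). Together they give our main result: for each smooth target, \KFAC{} keeps pace with every optimizer, at the price of a factor in the batch size that is polynomial in the width, the number of steps and $\log n$ (Theorem~\ref{thm:main}).
\item We show that the input-side factor cannot be replaced by any processing of the gradients. Without it, every optimizer needs $\Omega(\sqrt\kappa)$ steps for every link function (Theorem~\ref{thm:nec}). This gives instances that take $d^{\Omega(1)}$ steps of Adam, Shampoo or Muon, and $O(\log d)$ steps of \KFAC{}.
\end{itemize}
Appendix~\ref{app:related} discusses related work and the origin of the ideas we use. All proofs are in Appendices~\ref{app:proofs} and~\ref{app:aux}.

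\paragraph{Notation.} Vectors and matrices are bold, and functions are not. The symbol $\|\cdot\|$ is the Euclidean norm of a vector, the operator norm of a matrix, and the Gaussian $L^2$ norm of a function. We write $\preceq$ for the semidefinite order, $\hE$ for the average over a batch, $\bX$ for the matrix whose rows are the inputs of a batch, and $\Proj_{\cU}$ for the orthogonal projection onto $\cU$. The failure probability $\delta$ always lies in $(0,1/2)$. Constants $C,c>0$ depend only on the parameters $(K,k,p,d_y)$ defined below, and may change from line to line. Constants $C_\star,c_\star$ may also depend on the link function. No constant depends on the dimension or the covariance.

\section{Kronecker-Factored Preconditioning on Multi-Index Models}

We observe independent samples from the model
\begin{equation}\label{eq:model}
\bx\sim\mathsf N(\mathbf 0,\Sig),\qquad \bz=\Gs\bx\in\R^r,\qquad \by=\fs(\bz)+\eps\in\R^{d_y}.
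\end{equation}
Here $\Sig\in\R^{d\times d}$ is any positive definite matrix, and $\eps\sim\mathsf N(\mathbf 0,\bI)$ is independent of $\bx$. We normalize $\Gs\Sig\Gs^\top=\bI_r$. Other positive noise levels reduce to this one by rescaling the labels.

\begin{assumption}\label{ass}
The link $\fs$ is locally Lipschitz, and $\|\fs(\bz)\|+\|\nabla\fs(\bz)\|\le K(1+\|\bz\|)^K$ almost everywhere, where $\nabla\fs$ is the $d_y\times r$ Jacobian.
\end{assumption}
This is assumed throughout. We call $\fs$ \emph{smooth} if it is $C^\infty$ and each derivative has polynomial growth. Examples are polynomials, and $\tanh$ or GELU networks of any depth.

We train the network $\bx\mapsto\bF\sigma(\bG\bx)$, where $\bG\in\R^{k\times d}$ has rank $k\ge r$ and $\sigma(\bh)$ lists the monomials in $\bh=\bG\bx$ of degree at most $p$, with $p\ge2$. Any other basis of these polynomials gives the same algorithm, for instance a frozen layer of generic neurons $(1+\ba_j^\top\bh)^p$. The loss is $\widehat{\mathcal L}=\frac12\hE\|\by-\bF\sigma(\bG\bx)\|^2$.

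We use the stylized \KFAC{} iteration of \citet{zhang2025}, without damping. On one fresh batch of size $n$, fit $\bF$ by least squares; this is their $\bF$-update with step size one. Call the fitted head $\hat g=\bF\sigma$, and let $J(\bh)=\nabla\hat g(\bh)$ be its $d_y\times k$ Jacobian. On a second fresh batch of size $n$, set
\begin{equation}\label{eq:kfac}
\bG_+=\bG-\eta\,\bP^{-1}\,\nabla_{\bG}\widehat{\mathcal L}\;\bQ^{-1},\qquad \bP=\hE[J^\top J],\qquad \bQ=\hE[\bx\bx^\top].
\end{equation}
The row space of $\bG_+$ depends on $\bG$ only through $\rowsp(\bG)$, so the rows may be orthonormalized between steps.

\begin{definition}[Overlap and error]
For a first layer $\bW$ of any width, let
\[
\bA(\bW)=\Cov\big(\E[\bz\mid\bW\bx]\big),\qquad \Err(\bW)=\bI_r-\bA(\bW).
\]
\end{definition}
Thus $\bv^\top\Err(\bW)\bv$ is the error in predicting the true feature $\bv^\top\bz$ from the learned ones. For $\Sig=\bI$ and $k=r$, the norm $\|\Err(\bG)\|$ is the square of the subspace distance used by \citet{zhang2025}.

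Our recursion depends on the link through the following map. Let $\mathrm{He}_j(\bz)\in(\R^r)^{\otimes j}$ be the $j$th Hermite tensor, and let $\bT_j(\bv)=(j!)^{-1/2}\,\E[\mathrm{He}_j(\bz)\otimes\nabla\fs(\bz)\bv]$ for $\bv\in\R^r$.

\begin{definition}[Visible gradient]
For $\mathbf 0\preceq\bA\preceq\bI_r$ and $1\le p\le\infty$, define the symmetric matrix $\bM_p(\bA)$ by
\[
\bv^\top\bM_p(\bA)\bv=\sum_{0\le j<p}\big\langle\bT_j(\bv),(\bA^{\otimes j}\otimes\bI_{d_y})\bT_j(\bv)\big\rangle .
\]
\end{definition}
The matrix $\bM_\infty(\bA(\bW))$ is the second moment of $\E[\nabla\fs(\bz)\mid\bW\bx]$, the part of the target's gradient that the current features can see. The matrix $\bM_p$ keeps its components of degree less than $p$ (Lemma~\ref{lem:M}). Finally, $\Phi(\bR)=\bR(\bI+\bR)^{-1}$ converts a signal-to-noise matrix $\bR\succeq\mathbf 0$ into an overlap.

\section{Optimal Feature Learning via Kronecker-Factored Preconditioning}\label{sec:main}

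\subsection{Population Dynamics}

We first replace all batch averages by expectations. Only in this subsection, we also allow $p=1$, and $p=\infty$, where the head is $\E[\by\mid\bh]$. With that head and isotropic inputs, \citet{bietti2023} showed that gradient flow passes through a sequence of saddles determined by $\fs$, with escape times polynomial in $d$. Preconditioning removes this structure.

\begin{theorem}\label{thm:pop}
Let $k=r$ and $1\le p\le\infty$. Assume that $\bM_p(\bI)\succ\mathbf 0$ and that $\Gs\Sig\bG^\top$ is invertible. Then the population version of \eqref{eq:kfac} is
\[
\bG_+=(1-\eta)\,\bG+\eta\,(\bG\Sig\bG^\top)(\Gs\Sig\bG^\top)^{-1}\Gs .
\]
For $\eta\in(0,1]$, the iterates satisfy $\|\Err(\bG_t)\|\le(1-\eta)^{2t}/(4\eta)$ for all $t\ge1$.
\end{theorem}

The condition $\bM_p(\bI)\succ\mathbf 0$ says that the degree-$p$ Hermite truncation of $\fs$ depends on all $r$ directions. To see why the link cancels, take $\Sig=\bI$ and $\bG\bG^\top=\bI$, and write $\bN=\bG\Gs^\top$ and $\bM=\bM_p(\bA(\bG))$. Stein's lemma gives
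\begin{equation}\label{eq:cancel}
-\nabla_\bG\mathcal L=\bN\bM\,(\Gs-\bN^\top\bG),\qquad \bP=\bN\bM\bN^\top .
\end{equation}
The small eigenvalues of $\bM$ create the plateaus, and the left Kronecker factor divides them out exactly. For a linear link, this is the cancellation of $\bF^\top\bF$ found by \citet{zhang2025}.

\subsection{Finite Batches}

\paragraph{Stylized \KFAC{}.} From now on $\eta=1$. At the batch sizes of interest, Theorem~\ref{thm:pop} cannot be applied perturbatively. Along unlearned directions the fitted head can be almost pure noise, so $\bP$ is far from its population value in relative terms. We show that a noisy head is as useful as an exact one.

\begin{theorem}\label{thm:step}
Let $n\ge C(d+1/\delta)$ and $L=C\delta^{-C}$. For every $\bG$ of rank $k$, with probability at least $1-\delta$, the matrix $\bG_+$ is well defined, has rank $k$, and satisfies
\[
\bA(\bG_+)\succeq\Phi\left(\frac{n\,\bM_p(\bA(\bG))+\bI}{L\,d}\right).
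\]
The same holds if $\bQ$ is replaced by $\Sig$ in \eqref{eq:kfac}.
\end{theorem}

There is no assumption on the current overlap, or on the conditioning of $\Sig$ or $\fs$. The term $\bI/(Ld)$ is supplied by the sampling noise, so even a first layer with zero overlap is a valid starting point.

\paragraph{Arbitrary optimizers.} We compare \KFAC{} with the following class.

\begin{definition}\label{def:opt}
An \emph{$(m,T,n)$-optimizer} produces first layers $\bW_0,\dots,\bW_T\in\R^{m\times d}$. At step $t<T$, it may observe $(\bW_t\bx,\by)$ for any finite number of fresh samples. It then chooses a head $\psi_t:\R^m\to\R^{d_y}$. On a fresh batch of size $n$, it receives all pairs $(\bW_t\bx_i,\by_i)$ and the first-layer gradient
\[
\Gam_t=\hE\big[\nabla\psi_t(\bW_t\bx)^\top(\psi_t(\bW_t\bx)-\by)\,\bx^\top\big].
\]
All its choices are arbitrary measurable functions of its past observations and private randomness. It may know $\fs$.
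\end{definition}

The head can be a network of any size and depth, and we only need $\psi_t$ and $\nabla\psi_t$ to be measurable. The gradients of the upper layers are functions of the observed pairs. The class therefore contains \SGD{} with any schedule or momentum, as well as Adam, Shampoo, SOAP and Muon in their usual forms built from mini-batch gradients. If the optimizer is given $\Sig$, the class also contains all of these methods run on whitened inputs, and \KFAC{} with $\bQ=\Sig$.

\begin{theorem}\label{thm:limit}
Let $\Gs\Sig^{1/2}$ be uniformly distributed among the matrices with orthonormal rows. Let $\Lambda=C(mT\log(en)/\delta)^C$, assume $d\ge\Lambda$, and define
\[
\oA_0=\Phi\Big(\frac{\Lambda}{d}\bI\Big),\qquad \oA_{t+1}=\Phi\left(\Lambda\,\frac{n\,\bM_\infty(\oA_t)+\bI}{d}\right).
\]
For every $(m,T,n)$-optimizer, even one that is given $\Sig$, with probability at least $1-\delta$ we have $\bA(\bW_t)\preceq\oA_t$ for all $t\le T$.
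\end{theorem}

The recursions of Theorems~\ref{thm:step} and~\ref{thm:limit} differ only in their scalar factors and in the truncation of $\bM$. For smooth links, the truncation costs only a constant (Lemma~\ref{lem:trunc}). This gives our main result.

\begin{theorem}[\KFAC{} is instance-optimal]\label{thm:main}
For every smooth $\fs$ there is $p_0$ such that the following holds for all $p\ge p_0$ and $k\ge r$. Draw $\Gs$ as in Theorem~\ref{thm:limit}, and take any $(m,T,n)$-optimizer, which may be given $\Sig$. Let $\Lambda_\star=C_\star(mT\log(en)/\delta)^C$ and assume $d\ge\Lambda_\star$. Run \KFAC{} from any $\bG_0$ of rank $k$, with batch size $n'\ge\Lambda_\star n+Cd$. Then, with probability at least $1-\delta$,
\[
\Err(\bG_{t+1})\preceq\Big(1+\frac{\Lambda_\star}{d}\Big)\Err(\bW_t)\qquad\text{for all }0\le t\le T .
\]
If $\fs$ is a polynomial, we may take $p_0=\max\{2,\deg\fs\}$ and $C_\star=C$.
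\end{theorem}

The comparison holds for each link separately and in the semidefinite order. It covers partial recovery and the order in which directions are learned, as well as the final accuracy. If $m$ and $T$ are polylogarithmic in $d$ and $d\le n\le\mathrm{poly}(d)$, then all tuning of the optimizer and the upper layers is worth at most one step and a polylogarithmic factor in the batch size.

\subsubsection{Batch Size and Number of Steps}

The recursion can be evaluated. In a given orthonormal basis of $\R^r$, let $\hat f_\alpha\in\R^{d_y}$, $\alpha\in\mathbb N^r$, be the normalized Hermite coefficients of $\fs$. The \emph{leap exponent} \citep{abbe2023,bietti2023} is the least $\ell$ with the following property: for every orthonormal basis and every nonempty $\cI\subseteq\{1,\dots,r\}$, some $\hat f_\alpha\ne0$ has $1\le\sum_{i\in\cI}\alpha_i\le\ell$. By compactness, it is finite unless $\fs$ is constant along some direction.

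\begin{corollary}\label{cor:leap}
Let $\fs$ have leap exponent $\ell<\infty$. It need not be smooth.
\begin{enumerate}
\item[(a)] Let $p$ be large enough depending on $\fs$, let $\gamma\ge2$, and let $L=C(\log(ed)/\delta)^C$. Suppose that $n\ge C_\star\gamma^p(Ld)^{\max\{\ell-1,1\}}$. Then there is $T\le3+C\log(ed/\delta)/\log\gamma$ such that \KFAC{}, from any $\bG_0$ of rank $k$, satisfies $\|\Err(\bG_T)\|\le C_\star Ld/n$ with probability at least $1-\delta$.
\item[(b)] In the setting of Theorem~\ref{thm:limit}, let $\ell\ge2$ and $n\le c_\star(d/\Lambda)^{\ell-1}$. Then, with probability at least $1-\delta$, we have $\lambda_{\min}(\bA(\bW_t))\le4\Lambda/d$ for all $t\le T$.
\end{enumerate}
\end{corollary}

Above the critical batch size, \KFAC{} needs $O(\log d)$ steps, and an extra factor $d^{\epsilon}$ in the batch size reduces this to $O(1+1/\epsilon)$.

\begin{remark}
The recursion also gives the optimal number of steps. Let $r=1$, $2\le\ell\le p$ and $n=d^{\ell-1+\epsilon}$ with $\epsilon>0$. Then $\bM_p(a)$ and $\bM_\infty(a)$ are both of order $a^{\ell-1}$. Put $s_t=\sum_{j<t}(\ell-1)^j$. For fixed $t$ and width $d^{o(1)}$, both recursions give the signal-to-noise ratio $d^{\epsilon s_t-1+o(1)}$, up to and including the first step where $\epsilon s_t>1$. So every such optimizer has overlap $o(1)$ at step $t$ if $\epsilon s_t<1$, and \KFAC{} has overlap $1-o(1)$ at step $t+1$ if $\epsilon s_t>1$.
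\end{remark}

\subsubsection{Prediction and Transfer}

A small feature error gives a small prediction error, on the training task and on any task that shares its features.

\begin{lemma}\label{lem:transfer}
Fix $\bG$ of rank $k$. Replace $\fs$ in \eqref{eq:model} by any link $f$ satisfying Assumption~\ref{ass}, and let $f_{\le p}$ be its degree-$p$ Hermite truncation. With probability at least $1-\delta$, the least-squares head fitted on $n\ge C/\delta$ samples satisfies
\[
\E\|\hat g(\bG\bx)-f(\bz)\|^2\le\|f-f_{\le p}\|^2+C\|\Err(\bG)\|+\frac{C}{\delta n}.
\]
\end{lemma}

\subsection{Necessity of the Input Preconditioner}

So far the competitor was given $\Sig$. Gradients cannot substitute for this information.

\begin{theorem}\label{thm:nec}
Let $D\ge1$ be an integer, and let $d\ge4rmD^4/\delta$ be a multiple of $D$. There is a distribution over $(\Sig,\Gs)$, with $\Sig$ of condition number at most $4D^2$, that has the following property. For every link, all $T$ and $n$, and every $(m,T,n)$-optimizer that is not given $\Sig$, with probability at least $1-\delta$,
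\[
\bA(\bW_t)\preceq\frac{2t+1}{D}\,\bI\qquad\text{for all }t\le T.
\]
\end{theorem}

Take $d=D^5$ and fixed $m$. Then Adam, Shampoo and Muon need $\Omega(d^{1/5})$ steps to reach constant overlap in even one direction, however large the batch. On the same instances \KFAC{} needs $O(\log d)$ steps, by Corollary~\ref{cor:leap}. The theorem thus also separates Kronecker factors computed from activations from those computed from mini-batch gradients.

\section{Discussion}

On multi-index models, the right factor of \KFAC{} removes the input covariance and the left factor removes the link function. What remains is the signal-to-noise ratio of one mini-batch gradient, which limits every optimizer.

The results have the following scope. We assume Gaussian inputs and label noise, the squared loss, fresh batches, and a polynomial head for \KFAC{} with $k$ and $p$ fixed. We count steps and samples, not arithmetic operations, and we have not optimized the exponents $C$. Theorem~\ref{thm:main} is tight up to $d^{o(1)}$ factors only when $mT=d^{o(1)}$. Some restriction on $T$ is unavoidable: a gradient on one sample reveals that sample, so a long run can simulate any learning algorithm \citep[cf.][]{abbe2020}, including methods that need far fewer than $d^{\ell-1}$ samples \citep{damian2025}. Wide first layers, reused data and other losses are natural next questions.

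{\small
\begin{thebibliography}{99}
\bibitem[Abbe and Sandon(2020)]{abbe2020} E.~Abbe and C.~Sandon. On the universality of deep learning. \emph{NeurIPS}, 2020.
\bibitem[Abbe et~al.(2023)]{abbe2023} E.~Abbe, E.~Boix-Adser\`a, and T.~Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. \emph{COLT}, 2023.
\bibitem[Arnaboldi et~al.(2024)]{arnaboldi2024} L.~Arnaboldi, Y.~Dandi, F.~Krzakala, B.~Loureiro, L.~Pesce, and L.~Stephan. Online learning and information exponents: on the importance of batch size, and time/complexity tradeoffs. arXiv:2406.02157, 2024.
\bibitem[Barzilai and Shamir(2026)]{barzilai2026} D.~Barzilai and O.~Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.
\bibitem[Ben~Arous et~al.(2021)]{benarous2021} G.~Ben~Arous, R.~Gheissari, and A.~Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{JMLR}, 2021.
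\bibitem[Bernacchia et~al.(2018)]{bernacchia2018} A.~Bernacchia, M.~Lengyel, and G.~Hennequin. Exact natural gradient in deep linear networks and its application to the nonlinear case. \emph{NeurIPS}, 2018.
\bibitem[Bietti et~al.(2023)]{bietti2023} A.~Bietti, J.~Bruna, and L.~Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793, 2023.
\bibitem[Brillinger(1982)]{brillinger1982} D.~Brillinger. A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}, 1982.
\bibitem[Celentano et~al.(2020)]{celentano2020} M.~Celentano, A.~Montanari, and Y.~Wu. The estimation error of general first order methods. \emph{COLT}, 2020.
\bibitem[Chewi et~al.(2023)]{chewi2023} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.
\bibitem[Damian et~al.(2025)]{damian2025} A.~Damian, J.~D. Lee, and J.~Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.
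\bibitem[Dandi et~al.(2024)]{dandi2024} Y.~Dandi, F.~Krzakala, B.~Loureiro, L.~Pesce, and L.~Stephan. How two-layer neural networks learn, one (giant) step at a time. \emph{JMLR}, 2024.
\bibitem[Derezi\'nski et~al.(2026)]{derezinski2026} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem[Gupta et~al.(2018)]{gupta2018} V.~Gupta, T.~Koren, and Y.~Singer. Shampoo: preconditioned stochastic tensor optimization. \emph{ICML}, 2018.
\bibitem[Hokanson and Constantine(2018)]{hokanson2018} J.~Hokanson and P.~Constantine. Data-driven polynomial ridge approximation using variable projection. \emph{SIAM J. Sci. Comput.}, 2018.
\bibitem[Lu(2021)]{lu2021} Y.~M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem[Ma et~al.(2026)]{ma2026} J.~Ma, Y.~Huang, Y.~Chi, and Y.~Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474, 2026.
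\bibitem[Malgrange(1966)]{malgrange1966} B.~Malgrange. \emph{Ideals of Differentiable Functions}. Oxford University Press, 1966.
\bibitem[Martens and Grosse(2015)]{martens2015} J.~Martens and R.~Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. \emph{ICML}, 2015.
\bibitem[Mousavi-Hosseini et~al.(2023)]{mousavi2023} A.~Mousavi-Hosseini, D.~Wu, T.~Suzuki, and M.~A. Erdogdu. Gradient-based feature learning under structured data. arXiv:2309.03843, 2023.
\bibitem[Nesterov(2004)]{nesterov2004} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Sabanayagam and Lucey(2026)]{sabanayagam2026} M.~Sabanayagam and S.~Lucey. Optimizer geometry sets the pace: spectral learning dynamics in matrix factorization. arXiv:2610.04249, 2026.
\bibitem[Sankar et~al.(2006)]{sankar2006} A.~Sankar, D.~Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 2006.
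\bibitem[Simchowitz et~al.(2018)]{simchowitz2018} M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\bibitem[Troiani et~al.(2024)]{troiani2024} E.~Troiani, Y.~Dandi, L.~Defilippis, L.~Zdeborov\'a, B.~Loureiro, and F.~Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480, 2024.
\bibitem[Vershynin(2010)]{vershynin2010} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
\bibitem[Xia et~al.(2002)]{xia2002} Y.~Xia, H.~Tong, W.~K. Li, and L.-X. Zhu. An adaptive estimation of dimension reduction space. \emph{JRSS B}, 2002.
\bibitem[Zhang et~al.(2025)]{zhang2025} T.~T. Zhang, B.~Moniri, A.~Nagwekar, F.~Rahman, A.~Xue, H.~Hassani, and N.~Matni. On the concurrence of layer-wise preconditioning methods and provable feature learning. arXiv:2502.01763, 2025.
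\bibitem[Zhang et~al.(2026)]{zhang2026} T.~T. Zhang, A.~Shah, Y.~Zhang, V.~Zhang, N.~Matni, and M.~Simchowitz. Double preconditioning (DoPr): optimization for test-time performance, not validation loss. arXiv:2606.06418, 2026.
\end{thebibliography}}

\appendix

\section{Extended Background and Related Work}\label{app:related}

\paragraph{Preconditioning and feature learning.} The iteration \eqref{eq:kfac}, and the proposal to judge it by the features it learns, are due to \citet{zhang2025}. Related analyses treat linear networks and matrix factorization \citep{bernacchia2018,ma2026,sabanayagam2026,zhang2026}, or input preconditioning for single-index models \citep{mousavi2023}. The lower bounds of \citet{zhang2025} and \citet{ma2026} concern particular baselines. Alternating between fitting a link and updating a subspace is classical \citep{xia2002}, and \citet{hokanson2018} combine a polynomial link with Gauss--Newton steps. The use of Stein's lemma to remove an unknown link goes back to \citet{brillinger1982}.

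\paragraph{Multi-index models.} The role of $d^{\ell-1}$ for online \SGD{} was identified by \citet{benarous2021} for single-index models and by \citet{abbe2023} for certain staircase targets. \citet{bietti2023} treat general links under population gradient flow, and we use their Hermite description of a refitted head. \citet{dandi2024} study a few large-batch steps. \citet{arnaboldi2024} obtain weak recovery of a single index in polylogarithmically many steps, using the correlation loss and a tuned step size. \citet{barzilai2026} prove lower bounds for vanilla \SGD{} on general architectures with a linear first layer, under a condition on the tails of the backpropagated signal. Theorem~\ref{thm:limit} allows every update rule and needs no such condition, but covers shorter runs.

\paragraph{Optimality among iterative methods.} The closest precedent for Theorem~\ref{thm:main} is the optimality of Bayes approximate message passing among first-order methods \citep{celentano2020}, applied to multi-index models by \citet{troiani2024}. Those results have exact constants and allow data reuse. They concern $n\propto d$, a fixed number of iterations, and an algorithm built from the true link. We take from them the idea of one monotone recursion that bounds progress from both sides. Query-by-query bounds on the growth of an overlap also appear in \citet{simchowitz2018}.

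Theorem~\ref{thm:nec} adapts the tridiagonal construction of convex optimization \citep{nesterov2004} and the reduction to block Krylov methods \citep{chewi2023,derezinski2026} to mini-batch gradients of nonlinear networks. Lemma~\ref{lem:lazy} uses the standard lazy sampling of a Haar matrix \citep[see][]{lu2021}. Lemma~\ref{lem:smooth} is a smoothed-analysis bound in the spirit of \citet{sankar2006}.

\section{Proofs and Additional Details for Section~\ref{sec:main}}\label{app:proofs}

\subsection{Invariance and the Gradient Identity}\label{app:inv}

The iteration \eqref{eq:kfac} commutes with two changes of variables. First, replace $\bx$ by $\Sig^{-1/2}\bx$ and $(\bG,\Gs)$ by $(\bG\Sig^{1/2},\Gs\Sig^{1/2})$. The gradient is multiplied on the right by $\Sig^{-1/2}$, and $\bQ^{-1}$ becomes $\Sig^{1/2}\bQ^{-1}\Sig^{1/2}$. So $\bG_+$ becomes $\bG_+\Sig^{1/2}$.

Second, replace $\bG$ by $\bL\bG$ with $\bL$ invertible. The fitted predictor is unchanged, so $J$ becomes $J\bL^{-1}$ and $\bG_+$ becomes $\bL\bG_+$.

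Overlaps are invariant under both changes. When analyzing a step of \KFAC{}, we may therefore assume
\[
\Sig=\bI,\qquad\bG\bG^\top=\bI_k,\qquad\bN=\bG\Gs^\top,\qquad\bM=\bM_p(\bN^\top\bN).
\]
Let $g$ be the population least-squares head, and let $w,w_p$ be as in Lemma~\ref{lem:M}. For every $d_y\times k$ matrix $q(\bh)$ of polynomials of degree less than $p$,
\begin{equation}\label{eq:stein}
\E[q^\top(\by-g)\bx^\top]=\E[q^\top w_p]\,(\Gs-\bN^\top\bG).
\end{equation}
To see this, write $\bx=\bG^\top\bh+\bx_\perp$. The first part contributes zero, since $\by-g$ is orthogonal to all polynomials in $\bh$ of degree at most $p$. The second part contributes $\E[q^\top w](\Gs-\bN^\top\bG)$ by Lemma~\ref{lem:M}(b), and $\E[q^\top w]=\E[q^\top w_p]$. For $p=\infty$, the same argument applies to any $q$ of polynomial growth.

\subsection{Proof of Theorem~\ref{thm:pop}}

Taking $q=\nabla g=w_p\bN^\top$ in \eqref{eq:stein} gives \eqref{eq:cancel}. Since $\bN^\top\bN\succ\mathbf 0$ and $\bM_p(\bI)\succ\mathbf 0$, the definition of $\bM_p$ gives $\bM\succ\mathbf 0$. Hence $\bG_+=(1-\eta)\bG+\eta\bN^{-\top}\Gs$. Undoing the changes of variables gives the stated formula.

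Now choose bases in which $\bN=\diag(\cos\theta_i)$, with principal angles $\theta_i\in[0,\pi/2)$. Row $i$ of $\bG$ is $\cos\theta_i\,\bu_i+\sin\theta_i\,\bu_i'$, where $\bu_i$ is row $i$ of $\Gs$, and the vectors $\bu_i,\bu_i'$ that occur are orthonormal. Row $i$ of $\bG_+$ is $((1-\eta)\cos\theta_i+\eta/\cos\theta_i)\bu_i+(1-\eta)\sin\theta_i\,\bu_i'$. These rows are orthogonal, so the new principal angles satisfy
\[
\tan\theta_i^+=\frac{(1-\eta)\tan\theta_i}{1+\eta\tan^2\theta_i}\le(1-\eta)\min\Big\{\tan\theta_i,\frac1{2\sqrt\eta}\Big\}.
\]
In particular, the invertibility assumption is preserved. Since $\|\Err(\bG)\|=\max_i\sin^2\theta_i$, the rate follows. \qed

\subsection{Proof of Theorem~\ref{thm:step}}

In this proof, $L$ denotes a factor $C\delta^{-C}$ that may grow from line to line. We discard a bounded number of events of probability at most $\delta$ each, and rescale $\delta$ at the end. All polynomials have bounded degree in at most $2k$ variables, so their Gaussian moments are bounded in terms of their $L^2$ norms.

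\subsubsection*{The noise in the head}
Let $\phi(\bh)$ be an orthonormal basis of the polynomials of degree at most $p$, and let $\bm\Omega=\hE[\phi\phi^\top]$ on the first batch. Since $n\ge C/\delta$, Chebyshev's inequality gives $\frac12\bI\preceq\bm\Omega\preceq2\bI$. The polynomial $\zeta=\sqrt n(\hat g-g)$ has coefficient matrix $\sqrt n\,\hE[(\by-g)\phi^\top]\bm\Omega^{-1}$, and $\E[(\by-g)\phi^\top]=\mathbf 0$. Chebyshev's inequality therefore gives
\begin{equation}\label{eq:zeta}
\|\zeta\|\le C\delta^{-1/2},\qquad\text{and hence}\qquad\|\hat g\|\le C.
\end{equation}
Given the inputs alone, the rows of this coefficient matrix are independent Gaussians with covariance $\bm\Omega^{-1}$. So for every $\R^{d_y}$-valued polynomial $\pi$ of degree at most $p$,
\begin{equation}\label{eq:var}
\operatorname{Var}(\langle\zeta,\pi\rangle\mid\text{inputs})\ge\tfrac12\|\pi\|^2 .
\end{equation}

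From now on, $\E$ treats the head as fixed. The determinant of $\bP_0=\E[J^\top J]$ is a polynomial in the coefficients of $\hat g$, and it is nonzero at $\hat g(\bh)=\|\bh\|^2\be_1$. The coefficients have a density, so $\bP_0$ is almost surely invertible. Define
\[
q=J\bP_0^{-1/2},\qquad\bV=\E[q^\top w_p]\in\R^{k\times r},\qquad\text{so that }\E[q^\top q]=\bI_k .
\]

\subsubsection*{A noisy head captures the visible gradient}
We claim that
\begin{equation}\label{eq:V}
\bV^\top\bV\succeq\bM/L .
\end{equation}
Let $\mathcal H$ be the Hilbert space of $\R^{d_y}$-valued polynomials in $\bh$ of degree less than $p$. Let $\cE=\{w_p\bv:\bv\in\R^r\}\subseteq\mathcal H$, which has dimension at most $k$. We may assume $\cE\neq\{0\}$, since otherwise $\bM=\mathbf 0$. View
\[
\sqrt n\,J=\sqrt n\,w_p\bN^\top+\nabla\zeta
\]
as a linear map $\R^k\to\mathcal H$. The first summand is deterministic and takes values in $\cE$. The second has norm at most $\sqrt p\|\zeta\|\le L$.

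Let $Y:\cE\to\R^k$ be the adjoint of $\sqrt n\,\Proj_\cE J$. For $e\in\cE$ and a unit vector $\ba\in\R^k$, the random part of $\ba^\top Ye$ is $\langle\partial_\ba\zeta,e\rangle=\langle\zeta,\pi\rangle$, where $\pi=(\ba^\top\bh)e-\partial_\ba e$. This polynomial has degree at most $p$, and Gaussian integration by parts gives $\|\pi\|^2=\|e\|^2+\|\partial_\ba e\|^2$. By \eqref{eq:var}, given the inputs, $Ye$ is Gaussian with covariance at least $\frac12\|e\|^2\bI_k$. Lemma~\ref{lem:smooth} now gives $\|Ye\|\ge\|e\|/L$ for all $e\in\cE$.

It follows that each unit vector $e\in\cE$ equals $\sqrt n\,\Proj_\cE J\ba$ for some $\ba$ with $\|\ba\|\le L$. The element
\[
\sqrt n\,J\ba=e+\Proj_{\cE^\perp}(\nabla\zeta\,\ba)
\]
has inner product one with $e$ and norm at most $L$. So the projection of $e$ onto the range of $J$ has norm at least $1/L$. The columns of $q$ form an orthonormal basis of that range, which gives $\|\bV\bv\|\ge\|w_p\bv\|/L$ for all $\bv$. Since $\|w_p\bv\|^2=\bv^\top\bM\bv$, this proves \eqref{eq:V}.

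\subsubsection*{Decomposing the update}
Condition on the head, and let $\hE$ refer to the second batch. Let $\bx_1$ and $\bx_2$ be the coordinates of $\bx$ in $\cU=\rowsp(\bG)+\rowsp(\Gs)$ and in $\cU^\perp$. Fix a small constant $c_0$. By \eqref{eq:gauss}, and by Chebyshev's inequality applied to a Hermite basis, we may restrict to an event, depending only on the inputs, on which
\begin{equation}\label{eq:good}
\|\bQ-\bI\|\le c_0,\qquad|\hE\pi-\E\pi|\le C(\delta n)^{-1/2}\|\pi\|\le c_0\|\pi\|
\end{equation}
for all polynomials $\pi(\bx_1)$ of degree at most $4p$. On this event $\hE[q^\top q]\succeq\frac12\bI$, so $\bP$ and $\bQ$ are invertible. With $\bs=q^\top(\by-\hat g)$, the matrix $\bG_+$ has the same row space as
\[
\bB=\bP_0^{-1/2}\bP\bG_+=\hE[q^\top J]\,\bG+\hE[\bs\bx^\top]\bQ^{-1}.
\]
Let $\bB_0=\E[\bs\bx^\top]$, whose rows lie in $\cU$, and let $\bxi=\bs-\bB_0\bx$. Then $\bxi$ is a function of $(\bx_1,\eps)$ with $\E\|\bxi\|^4\le C$ and $\E[\bxi\bx^\top]=\mathbf 0$. By \eqref{eq:stein} and the identity $\bV\bN^\top=\E[q^\top\nabla g]$,
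\begin{equation}\label{eq:B}
\bB=\bV\Gs+\bD\bG+\Del,\qquad\Del=\hE[\bxi\bx^\top]\bQ^{-1},
\end{equation}
where
\[
\bD=(\hE-\E)[q^\top J]+n^{-1/2}\,\E[q^\top(\nabla\zeta-\zeta\bh^\top)].
\]
The matrix $\bD$ does not depend on the label noise of this batch, and $\|\bD\|\le L/\sqrt n$ by \eqref{eq:zeta} and \eqref{eq:good}.

\subsubsection*{Bounding the noise term}
Split $\Del=[\Del_1\ \Del_2]$, $\bX=[\bX_1\ \bX_2]$ and $\bQ$ according to $(\bx_1,\bx_2)$. We claim that
\begin{equation}\label{eq:Delta}
\|\Del\|_F\le L\sqrt{d/n},\qquad\|\Del_1\|_F\le L/\sqrt n .
\end{equation}
The first bound follows from $\E\|\hE[\bxi\bx^\top]\|_F^2\le Cd/n$. For the second, the normal equations give
\[
\Del_1=\big(\hE[\bxi\bx_1^\top]-\Del_2\bQ_{21}\big)\bQ_{11}^{-1},
\]
and $\|\hE[\bxi\bx_1^\top]\|_F\le L/\sqrt n$ by Chebyshev's inequality.

Let $\tilde\bX_2$ be $\bX_2$ with the column space of $\bX_1$ projected out. By the partitioned regression formula, $\Del_2$ is the least-squares coefficient of $\bxi$ on $\tilde\bX_2$. It is thus a function of $\bX_1$, $\tilde\bX_2$ and the label noise. Conditionally on these, $n\bQ_{21}=\bX_2^\top\bX_1$ still has independent $\mathsf N(\mathbf 0,n\bQ_{11})$ rows. So $\|\Del_2\bQ_{21}\|_F^2$ has conditional mean $\|\Del_2\|_F^2\tr(\bQ_{11})/n$. Markov's inequality, the first bound, and $d\le n$ complete the proof of \eqref{eq:Delta}.

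\subsubsection*{Completing the bound}
Let $\bar\bG\in\R^{k\times d}$ have orthonormal rows in $\cU$, the first $r$ of which are the rows of $\Gs$. By \eqref{eq:B} and \eqref{eq:Delta},
\[
\sqrt n\,\bB\bar\bG^\top=\sqrt n\,[\bV\ \mathbf 0]+\bZ,\qquad\bZ=\sqrt n(\bD\bG+\Del)\bar\bG^\top,\qquad\|\bZ\|\le L .
\]
Given the inputs alone, $\bZ$ is Gaussian. Fix unit vectors $\ba,\bv\in\R^k$, and put
\[
\bu=\bar\bG^\top\bv,\qquad l=\bu^\top\bx,\qquad b=\bu^\top\bQ^{-1}\bx,\qquad\pi=\|q(\bh)\ba\|^2 .
\]
The conditional variance of $\ba^\top\bZ\bv$ is $\hE[b^2\pi]$.

The polynomials $l$ and $q\ba$ have norm one, so their product is nonzero, and compactness gives $\E[l^2\pi]\ge c$. By \eqref{eq:good} with $c_0$ small, we have $\hE[l^2\pi]\ge c/2$ and $\hE[l^2\pi^2]\le C$. Also,
\[
\hE[(b-l)^2]=\bu^\top(\bI-\bQ)\bQ^{-1}(\bI-\bQ)\bu\le2c_0^2 .
\]
Cauchy--Schwarz gives $\hE[bl\pi]\ge\hE[l^2\pi]-Cc_0\ge\frac12\hE[l^2\pi]$. A second application gives $\hE[b^2\pi]\ge\frac14\hE[l^2\pi]\ge c/8$.

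Lemma~\ref{lem:smooth} therefore applies. It shows that $\bB\bar\bG^\top$ is invertible, so $\bG_+$ has rank $k$. The leading $r\times r$ block of its conclusion, together with \eqref{eq:V}, gives
\[
n\,\Gs\bB^\top\bB\Gs^\top\succeq(n\bM+\bI)/L .
\]
With $\Pp=\bI-\Gs^\top\Gs$, equations \eqref{eq:B} and \eqref{eq:Delta} give $\|\bB\Pp\|\le L\sqrt{d/n}$. Lemma~\ref{lem:Phi}(b) now yields the theorem.

If $\bQ$ is replaced by $\Sig=\bI$, then \eqref{eq:B} holds with $\Del=(\hE-\E)[\bs\bx^\top]$. Both bounds in \eqref{eq:Delta} follow from Chebyshev's inequality, and the last step applies with $b=l$. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

We first show that on a randomly rotated problem, any direction outside the span of past weights and gradients is no better than a random direction.

\begin{lemma}\label{lem:lazy}
Fix $(\Sig^\circ,\Gs^\circ)$, let $\bO$ be a Haar orthogonal matrix unknown to the optimizer, and set $\Sig=\bO^\top\Sig^\circ\bO$ and $\Gs=\Gs^\circ\bO$. Write $\bW_t^\circ=\bW_t\bO^\top$ and $\Gam_t^\circ=\Gam_t\bO^\top$; these are the weights and gradients in the coordinates $\bx^\circ=\bO\bx$. The run can be generated together with standard Gaussian matrices $\bZ_0,\dots,\bZ_T\in\R^{m\times d}$ so that
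\[
\rowsp(\bW_t^\circ)\subseteq\cW_t:=\rowsp(\bZ_0,\Gam_0^\circ,\bZ_1,\dots,\Gam^\circ_{t-1},\bZ_t).
\]
Here $\bZ_t$ is drawn just before $\bW_t^\circ$. Each $\bZ_t$, and each batch of samples $(\bx^\circ,\by)$, is independent of everything drawn earlier.
\end{lemma}

\begin{proof}
The samples $(\bx^\circ,\by)$ and the private randomness are independent of $\bO$. Given them, the run uses $\bO$ only through adaptive matrix-vector products. We apply $\bO$ to the rows of $\bW_t$ to obtain $\bW_t^\circ$, and $\bO^\top$ to the rows of $\Gam_t^\circ$ to obtain $\Gam_t$.

Suppose the products so far determine $\bO$ on a subspace $\mathcal S$, with image $\mathcal S^\circ$. By the invariance of Haar measure and induction on the number of products, $\bO$ is conditionally a uniformly random isometry from $\mathcal S^\perp$ to $(\mathcal S^\circ)^\perp$. So the image of a new unit vector in $\mathcal S^\perp$ may be generated by projecting a fresh Gaussian vector onto $(\mathcal S^\circ)^\perp$ and normalizing it. Use the rows of $\bZ_t$ for the $m$ products that define $\bW_t^\circ$. Products with $\bO^\top$ enlarge $\mathcal S^\circ$ only by rows of $\Gam_t^\circ$. By induction, $\mathcal S^\circ\subseteq\cW_t$ at the time $\bW_t^\circ$ is formed.
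\end{proof}

An optimizer that is given $\Sig$ can be rewritten in whitened coordinates. So we apply the lemma with $\Sig^\circ=\bI$ and drop the superscripts. Now $\Gs$ is fixed, and it suffices to bound the overlap of $\cW_t$. For $\bR\succeq\mathbf 0$, call a subspace $\cW$ \emph{$\bR$-bounded} if
\begin{equation}\label{eq:Rb}
(\bv^\top\Gs\bu)^2\le\bv^\top\bR\bv\cdot\|\Pp\bu\|^2\qquad\text{for all }\bu\in\cW,\ \bv\in\R^r .
\end{equation}
By Lemma~\ref{lem:Phi}(c), any first layer with rows in such a subspace has overlap at most $\Phi(\bR)$. These bounds nearly add up when noisy directions are adjoined.

\begin{lemma}\label{lem:merge}
Let $\cW$ be $\bR$-bounded, let $\cU=\cW+\rowsp(\Gs)$, and let $\theta=2\nu/\sqrt d<1$. Suppose that every element of a subspace $\cW'$ has the form $\bu=\bu_0+a(\Gs^\top\bb+\bxi)$, where $\bu_0\in\cW$, $a\in\R$, and
\[
\bb\bb^\top\preceq\bH,\qquad\|\Proj_\cU\bxi\|\le\nu,\qquad\|\Proj_{\cU^\perp}\bxi\|\ge\sqrt d/2 .
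\]
Then $\cW'$ is $\bR'$-bounded for $\bR'=(1-\theta)^{-1}\big(\bR+8(\bH+\nu^2\bI)/d\big)$.
\end{lemma}

\begin{proof}
Put $\alpha=\|\Pp\bu_0\|$ and $\beta=|a|\sqrt d/2$. Since $\Pp\bu_0\in\cU$, we have
\[
\|\Pp\bu\|^2\ge\alpha^2-2|a|\nu\alpha+\beta^2\ge(1-\theta)(\alpha^2+\beta^2).
\]
Also, $|\bv^\top\Gs\bu|\le\alpha(\bv^\top\bR\bv)^{1/2}+\beta\,(8\bv^\top(\bH+\nu^2\bI)\bv/d)^{1/2}$. Apply Cauchy--Schwarz.
\end{proof}

Set $\delta'=\delta/(8T+4)$ and $\nu^2=\Lambda_0/8$, where $\Lambda_0=C(mT\log(en)/\delta)^C$ is large enough for the bounds below and satisfies $\Lambda_0\ge8r/\delta'$. Take $\Lambda\ge CT^2\Lambda_0$, so that $d\ge\Lambda$ implies $\theta\le1/(4T+2)$. We adjoin the $2T+1$ blocks of $\cW_T$ one at a time, conditioning on the past. At each stage $\dim\cU\le(2T+1)m+r$, and we discard at most four events of probability $\delta'$ each.

\subsubsection*{Adjoining a Gaussian block}
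The new directions are $\bxi=\bZ_t^\top\bc$ for unit vectors $\bc$. We have $\|\bZ_t\Proj_\cU\|_F\le\nu$ by Markov's inequality, and $\|\Proj_{\cU^\perp}\bxi\|\ge\sqrt d/2$ for all $\bc$ by \eqref{eq:gauss}. So Lemma~\ref{lem:merge} applies with $\bH=\mathbf 0$.

\subsubsection*{Adjoining a gradient}
Here $\cU=\cW_t+\rowsp(\Gs)$. Let the rows of $\bW$ be an orthonormal basis of $\rowsp(\bW_t)$. Define $\bh,\bN,\bx_\perp,w$ as in Lemma~\ref{lem:M}, and let $g(\bh)=\E[\by\mid\bh]$. For each sample, put
\[
\ty=\begin{bmatrix}1\\ \by-g(\bh)\end{bmatrix},\qquad
\bb=w(\bh)^\top\Cov(\by\mid\bh)^{-1}(\by-g(\bh)),\qquad
\bxi=\bx_\perp-(\Gs-\bN^\top\bW)^\top\bb .
\]
The label noise gives $\Cov(\by\mid\bh)\succeq\bI$. Together with Lemma~\ref{lem:M}(b), this yields
\begin{equation}\label{eq:orth}
\E[\ty\ty^\top\mid\bh]\succeq\bI,\qquad\E[\ty\bxi^\top\mid\bh]=\mathbf 0,\qquad\E[\bb\bb^\top]\preceq\bM:=\bM_\infty(\bA(\bW_t)).
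\end{equation}
The backpropagated signal $\bs=\nabla\psi_t^\top(\psi_t-\by)$ is affine in $\by$, so $\bs=\Theta(\bh)^\top\ty$ for some matrix-valued function $\Theta$. Let $\bS\in\R^{n\times m}$ have rows $\bs_i^\top$. Every vector in $\rowsp(\Gam_t)$ is a multiple of $\bX^\top\bc$, for a unit vector $\bc$ in the column space of $\bS$. Modulo $\rowsp(\bW)\subseteq\cW_t$,
\[
\bX^\top\bc=\Gs^\top\sum_ic_i\bb_i+\sum_ic_i\bxi_i .
\]
We check the three conditions of Lemma~\ref{lem:merge}, uniformly in $\bc$.

\emph{Signal.} By \eqref{eq:orth}, $\bb$ lies in the range of $\bM$ almost surely, and $\E[\bb^\top\bM^\dagger\bb]\le r$. Markov's inequality gives $\sum_i\bb_i\bb_i^\top\preceq\bH:=(r/\delta')\,n\bM$. By Cauchy--Schwarz, the outer product of $\sum_ic_i\bb_i$ with itself is also at most $\bH$.

\emph{Noise inside $\cU$.} Given $\bh$, the vector $\bz$ is Gaussian with mean $\bN^\top\bh$ and covariance at most $\bI$. By Assumption~\ref{ass}, for every unit vector $\bu$,
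\[
\E\big[(1+(\bu^\top\bxi)^2)\|\ty\|^4\mid\bh\big]\le C(1+\|\bN^\top\bh\|)^C .
\]
The vectors $\bN^\top\bh_i\in\R^r$ are centered Gaussians with covariance at most $\bI$. So, with probability at least $1-\delta'$, the right side is at most $\kappa=C\log(en/\delta')^C$ for all $i$. Condition on the $\bh_i$, and let $\Proj$ project onto the column space of $\bS$. Summing over an orthonormal basis of $\cU$,
\[
\Big\|\Proj_\cU\sum_ic_i\bxi_i\Big\|^2\le\sum_{\bu}\big\|\Proj\,(\bu^\top\bxi_i)_{i\le n}\big\|^2 .
\]
By \eqref{eq:orth} and Lemma~\ref{lem:self}, the right side has conditional mean at most $5\kappa^2m\dim\cU$. It is therefore at most $\nu^2$, by Markov's inequality.

\emph{Noise outside $\cU$.} We have $\Proj_{\cU^\perp}\bxi_i=\Proj_{\cU^\perp}\bx_i$, and these vectors are independent of $\bS$. If the columns of $\bU$ are an orthonormal basis of the column space of $\bS$, then $\bU^\top\bX\Proj_{\cU^\perp}$ is a standard Gaussian matrix on $\cU^\perp$ with at most $m$ rows. By \eqref{eq:gauss}, its least singular value is at least $\sqrt d/2$.

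\subsubsection*{Completing the bound}
Write $\bM^{(t)}=\bM_\infty(\oA_{t-1})$ for $t\ge1$, and $\bM^{(0)}=\mathbf 0$. Since $\oA_1\succeq\oA_0$ and the recursion is monotone, both $\oA_t$ and $\bM^{(t)}$ are nondecreasing. We claim that after $j$ blocks, of which $t$ are gradients, the span is $\bR$-bounded for
\[
\bR=(1-\theta)^{-j}\,j\,\Lambda_0\,\frac{n\bM^{(t)}+\bI}{d}\preceq\Lambda\,\frac{n\bM^{(t)}+\bI}{d}.
\]
The inequality uses $(1-\theta)^{-j}\le2$. The claim is trivial for $j=0$, and a Gaussian block preserves it. Once it holds for $\cW_t$, it gives $\bA(\bW_t)\preceq\oA_t$. The next gradient then has $8(\bH+\nu^2\bI)\preceq\Lambda_0(n\bM^{(t+1)}+\bI)$, so it also preserves the claim. A union bound over the $2T+1$ blocks finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:trunc}
If $\fs$ is smooth, there are $p_0$ and $C_\star$ such that $\bM_\infty(\bA)\preceq C_\star\bM_p(\bA)$ for all $p\ge p_0$ and all $\mathbf 0\preceq\bA\preceq\bI$. If $\fs$ is a polynomial of degree at most $p$, then $\bM_\infty=\bM_p$.
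\end{lemma}

\begin{proof}
The second claim holds because $\bT_j=\mathbf 0$ for $j\ge\deg\fs$.

For the first, the coordinates of $(\bN^{\otimes j}\otimes\bI)\bT_j(\bv)$, $j\ge0$, are polynomials in $(\bN,\bv)\in\R^{r\times r}\times\R^r$. By Hilbert's basis theorem, there is $p_0$ such that they all lie in the ideal generated by those with $j<p_0$. Substitute $\bN=\cos\Th$ with $\Th$ symmetric. We obtain real-analytic maps
\[
u_j(\Th,\bv)=((\cos\Th)^{\otimes j}\otimes\bI)\bT_j(\bv)
\]
on a Euclidean space $\Omega$. Let $g_1,\dots,g_N$ be the coordinates of $u_0,\dots,u_{p_0-1}$. Every coordinate of every $u_j$ lies in the ideal $\mathcal J$ that they generate in $C^\infty(\Omega)$.

An ideal of $C^\infty(\Omega)$ generated by finitely many real-analytic functions is closed \citep[Chapter~VI, Theorem~1.1]{malgrange1966}. So $(a_i)\mapsto\sum_ia_ig_i$ is a continuous surjection $C^\infty(\Omega)^N\to\mathcal J$ of Fr\'echet spaces, and is therefore open. Apply this to the neighborhood $\{\max_i\sup_{\mathcal K}|a_i|\le1\}$, where $\mathcal K=\{\|\Th\|\le\pi/2,\ \|\bv\|=1\}$. We obtain a compact set $\mathcal K'$ and an integer $s$ such that
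\[
|u|\le C_\star\|u\|_{C^s(\mathcal K')}\Big(\sum_ig_i^2\Big)^{1/2}\quad\text{on }\mathcal K,\qquad\text{for all }u\in\mathcal J .
\]

We have $\|\cos\Th\|\le1$ everywhere. A derivative of $(\cos\Th)^{\otimes j}$ of order at most $s$ is a sum of at most $(1+j)^s$ tensor products, each with at most $s$ differentiated factors. Hence $\|\langle\be,u_j\rangle\|_{C^s(\mathcal K')}\le C_\star(1+j)^s\|\bT_j\|$ for every unit vector $\be$, where $\|\bT_j\|$ is the norm of the linear map $\bv\mapsto\bT_j(\bv)$. It follows that on $\mathcal K$,
\[
\sum_{j\ge0}\|u_j(\Th,\bv)\|^2\le C_\star\Big(\sum_{j\ge0}(1+j)^{2s}\|\bT_j\|^2\Big)\sum_{j<p_0}\|u_j(\Th,\bv)\|^2 .
\]
The series in parentheses converges, because all derivatives of $\fs$ are square-integrable under the Gaussian measure. Taking $\Th=\arccos(\bA^{1/2})$ proves the lemma.
\end{proof}

Take $\Lambda$ from Theorem~\ref{thm:limit} with failure probability $\delta/2$, and $L$ from Theorem~\ref{thm:step} with failure probability $\delta/(2T+2)$. Write $\oA_t=\Phi(\oR_t)$, and define $\uA_t=\Phi(\uR_t)$ by
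\begin{equation}\label{eq:lower}
\uR_0=\frac{\bI}{Ld},\qquad\uR_{t+1}=\frac{n'\bM_p(\uA_t)+\bI}{Ld}.
\end{equation}
By the two theorems and the monotonicity of $\Phi$ and $\bM_p$, with probability at least $1-\delta$ we have $\bA(\bG_{t+1})\succeq\uA_t$ and $\bA(\bW_t)\preceq\oA_t$ for all $t\le T$.

Let $\gamma=\Lambda L$, and choose $\Lambda_\star\ge C_\star\gamma^p$, with $C_\star\ge1$ from Lemma~\ref{lem:trunc}. We prove by induction that
\[
\oR_t\preceq\gamma\uR_t\qquad\text{and}\qquad\oR_t\preceq\uR_t+(\Lambda/d)\bI .
\]
Both hold for $t=0$. The first implies $\oA_t\preceq\gamma\uA_t$, by Lemma~\ref{lem:Phi}(a). Lemmas~\ref{lem:trunc} and~\ref{lem:M}(a) then give
\[
\Lambda n\,\bM_\infty(\oA_t)\preceq\Lambda n\,C_\star\gamma^{p-1}\bM_p(\uA_t)\preceq n'\bM_p(\uA_t)/L,
\]
which gives both inequalities at step $t+1$. The second implies $\bI+\oR_t\preceq(1+\Lambda/d)(\bI+\uR_t)$. Therefore
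\[
\Err(\bG_{t+1})\preceq(\bI+\uR_t)^{-1}\preceq(1+\Lambda/d)(\bI+\oR_t)^{-1}\preceq(1+\Lambda/d)\Err(\bW_t).
\]
Since $\Lambda\le\Lambda_\star$, the theorem follows. \qed

\subsection{Proofs of Corollary~\ref{cor:leap} and Lemma~\ref{lem:transfer}}

\begin{proof}[Proof of Corollary~\ref{cor:leap}(a)]
Write $\ell'=\max\{\ell-1,1\}$ and $|\alpha|_\cI=\sum_{i\in\cI}\alpha_i$. The Hermite coefficients are continuous in the basis, and the orthogonal group is compact. So for $p$ large enough there is $c_\star>0$ such that, for every basis and every nonempty $\cI$, some $\alpha$ satisfies
\begin{equation}\label{eq:alpha}
|\alpha|\le p,\qquad1\le|\alpha|_\cI\le\ell,\qquad\|\hat f_\alpha\|^2\ge c_\star .
\end{equation}
Taking singletons $\cI$ in Lemma~\ref{lem:M}(c) shows that $\bM_p(\bI)\succeq c_\star\bI$.

Let $T_0=\lceil C\log(ed/\delta)\rceil$, and take $L$ from Theorem~\ref{thm:step} with failure probability $\delta/T_0$. Put $\tau=\lfloor r\log(2Ld)/\log\gamma\rfloor$ and $T=\tau+3$. If the constant in $T_0$ is large, then $T\le T_0$. So with probability at least $1-\delta$ we have $\bA(\bG_T)\succeq\uA_{\tau+2}$, where $\uA_t$ is given by \eqref{eq:lower} with $n'=n$.

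The sequence $\uA_t$ is nondecreasing and lies between $\bI/(2Ld)$ and $\bI$. Hence some $t\le\tau$ has $\det\uA_{t+1}\le\gamma\det\uA_t$, and this forces $\uA_{t+1}\preceq\gamma\uA_t$. Work in an eigenbasis of $\uA_{t+1}$, with eigenvalues $a_i$. Suppose that $\cI=\{i:a_i\le1/2\}$ is nonempty. Take $\alpha$ from \eqref{eq:alpha}, and let $i$ minimize $a_i$ among the indices in $\cI$ with $\alpha_i\ge1$. By Lemma~\ref{lem:M}(a,c),
\[
2a_i\ge\frac{a_i}{1-a_i}=(\uR_{t+1})_{ii}\ge\frac{n\gamma^{-p}}{Ld}\,\bM_p(\uA_{t+1})_{ii}\ge\frac{n\,c_\star(2\gamma)^{-p}}{Ld}\,a_i^{\ell'} .
\]
Since $a_i\ge1/(2Ld)$, this gives $n\le(2\gamma)^p(2Ld)^{\ell'}/c_\star$, contrary to the assumption. So $\uA_{t+1}\succeq\frac12\bI$, and then $\uR_{t+2}\succeq2^{-p}c_\star n\bI/(Ld)$. The bound on $\Err(\bG_T)$ follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:leap}(b)]
By the minimality of $\ell$, there are a basis and a nonempty $\cI$ such that every $\hat f_\alpha\ne0$ has $|\alpha|_\cI=0$ or $|\alpha|_\cI\ge\ell$. Let $\rho=4\Lambda/d$, which we may assume is less than one. Let $\bD$ be diagonal, with entries $\rho$ on $\cI$ and $1$ elsewhere.

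We claim that the $\cI\times\cI$ block of $\oR_t$ is at most $(\rho/2)\bI$. This holds for $t=0$. A positive semidefinite matrix with two diagonal blocks is at most twice its block-diagonal part, so the claim implies $\oA_t\preceq\bD$. By Lemma~\ref{lem:M}(c), the $\cI\times\cI$ block of $\bM_\infty(\bD)$ has trace at most $C\rho^{\ell-1}\le1/n$. This gives the claim for $t+1$. Theorem~\ref{thm:limit} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
The population head is $g=\E[f_{\le p}(\bz)\mid\bh]$, and the three functions $f-f_{\le p}$, $f_{\le p}-g$ and $g-\hat g$ of $\bx$ are orthogonal. In an eigenbasis of $\bA(\bG)$, with eigenvalues $a_i$ and with $\hat f_\alpha$ now the coefficients of $f$, equation \eqref{eq:mehler} gives
\[
\|f_{\le p}-g\|^2=\sum_{|\alpha|\le p}\|\hat f_\alpha\|^2\Big(1-\prod_ia_i^{\alpha_i}\Big)\le p\,\|f\|^2\,\|\Err(\bG)\| .
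\]
Finally, $\|g-\hat g\|^2\le C/(\delta n)$ by \eqref{eq:zeta}, whose proof used only $n\ge C/\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nec}}

We may assume $2T+1\le D$, since the bound is trivial for larger $t$. Let $\bH\in\R^{D\times D}$ be the tridiagonal matrix with
\[
\ba^\top\bH\ba=\sum_{i=1}^D(a_i-a_{i+1})^2,\qquad a_{D+1}=0 .
\]
Let $\cE_t=\operatorname{span}(\be_1,\dots,\be_t)$. Telescoping and Cauchy--Schwarz give
\begin{equation}\label{eq:chain}
D^{-2}\bI\preceq\bH\preceq4\bI,\qquad(\bH^{-1})_{11}=D,\qquad a_1^2\le t\,\ba^\top\bH\ba\quad\text{for }\ba\in\cE_t .
\end{equation}
Identify $\R^d$ with $\R^D\otimes\R^{d/D}$, and $\R^r$ with the first $r$ coordinates of $\R^{d/D}$. Set
\[
\Sig^\circ=\bH\otimes\bI,\qquad\Gs^\circ=D^{-1/2}(\be_1^\top\bH^{-1})\otimes[\bI_r\ \mathbf 0].
\]
By \eqref{eq:chain}, $\Gs^\circ$ is correctly normalized and the condition number of $\Sig^\circ$ is at most $4D^2$. The hard instance is a Haar rotation of this pair. Apply Lemma~\ref{lem:lazy} and drop the superscripts.

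\subsubsection*{The span of a gradient}
At step $t$, write $\bX=\tilde\bX\Sig^{1/2}$ with $\tilde\bX$ standard Gaussian. Let $\Proj$ project onto the span of the rows of $\bW_t\Sig^{1/2}$ and $\Gs\Sig^{1/2}$. The matrix $\bS$ of backpropagated signals is a function of the past, $\tilde\bX\Proj$ and the label noise. Let the columns of $\bU$ be an orthonormal basis of its column space, so that $\rowsp(\Gam_t)=\rowsp(\bU^\top\bX)$.

Given these quantities, the rows of $\bU^\top\tilde\bX(\bI-\Proj)$ are independent $\mathsf N(\mathbf 0,\bI-\Proj)$ vectors. After enlarging the probability space, we may regard them as the first rows of $\bZ_t'(\bI-\Proj)$, where $\bZ_t'\in\R^{m\times d}$ is standard Gaussian and independent of the past. Consequently,
\begin{equation}\label{eq:krylov}
\rowsp(\Gam_t)\subseteq\rowsp(\bW_t\Sig)+\rowsp(\Gs\Sig)+\rowsp(\bZ_t'\Sig^{1/2}).
\end{equation}

Split each row of each $\bZ_t$ and $\bZ_t'$ into its $D$ blocks in $\R^{d/D}$, and let $\cV$ be the span of all these blocks. It is a uniformly random subspace of dimension at most $(2T+1)mD\le mD^2$. The space $\R^D\otimes\cV$ is invariant under $\Sig^{1/2}$. Moreover, $\rowsp(\Gs\Sig)=\cE_1\otimes\R^r$ and $\bH\cE_t\subseteq\cE_{t+1}$. By \eqref{eq:krylov} and induction,
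\[
\cW_t\subseteq\cE_t\otimes\R^r+\R^D\otimes\cV .
\]

\subsubsection*{Completing the bound}
Let $\theta=\|\Proj_\cV\Proj_{\R^r}\|$. Then $\E\theta^2\le rmD^3/d\le\delta/(4D)$, so $\theta^2\le1/(4D)$ with probability at least $1-\delta$. In the inner product defined by $\Sig$, the cosine between any vectors of $\R^D\otimes\R^r$ and $\R^D\otimes\cV$ is at most $\theta$ in absolute value.

Take $\bu=\bu_1+\bu_2\in\cW_t$, with $\bu_1\in\cE_t\otimes\R^r$ and $\bu_2\in\R^D\otimes\cV$, and take a unit vector $\bv\in\R^r$. The vector $\Gs^\top\bv$ lies in $\R^D\otimes\R^r$ and has $\Sig$-norm one. Also $\Sig\Gs^\top\bv=D^{-1/2}\be_1\otimes\bv$. By \eqref{eq:chain},
\[
|\bv^\top\Gs\Sig\bu|\le\sqrt{t/D}\,\|\bu_1\|_{\Sig}+\theta\|\bu_2\|_{\Sig},\qquad
\|\bu\|_{\Sig}^2\ge(1-\theta)\big(\|\bu_1\|_{\Sig}^2+\|\bu_2\|_{\Sig}^2\big).
\]
The quantity $\bv^\top\bA(\bW_t)\bv$ is the supremum of $(\bv^\top\Gs\Sig\bu)^2/\|\bu\|_{\Sig}^2$ over $\rowsp(\bW_t)$. It is therefore at most $(t/D+\theta^2)/(1-\theta)\le(2t+1)/D$. \qed

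\section{Auxiliary Results}\label{app:aux}

\subsection{Gaussian and Hermite Facts}

If $\bZ$ is an $N\times m$ standard Gaussian matrix, then with probability at least $1-2e^{-s^2/2}$,
\begin{equation}\label{eq:gauss}
\sqrt N-\sqrt m-s\le\sigma_{\min}(\bZ)\le\sigma_{\max}(\bZ)\le\sqrt N+\sqrt m+s ;
\end{equation}
see \citet[Corollary~5.35]{vershynin2010}.

\begin{lemma}\label{lem:M}
\begin{enumerate}
\item[(a)] The map $\bM_p$ is monotone. For $p<\infty$ and $\gamma\ge1$, we have $\bM_p(\bA/\gamma)\succeq\gamma^{1-p}\bM_p(\bA)$.
\item[(b)] Let $\Sig=\bI$, and let $\bW$ have orthonormal rows. Put $\bh=\bW\bx$, $\bN=\bW\Gs^\top$, $\bx_\perp=\bx-\bW^\top\bh$ and $w(\bh)=\E[\nabla\fs(\bz)\mid\bh]$. Let $w_p$ be the Hermite truncation of $w$ to degrees less than $p$, and let $g$ be the truncation of $\E[\by\mid\bh]$ to degrees at most $p$. Then $\bA(\bW)=\bN^\top\bN$, and
\[
\E[w_p^\top w_p]=\bM_p(\bA(\bW)),\qquad\nabla g=w_p\bN^\top,\qquad\E[(\by-g)\bx_\perp^\top\mid\bh]=w(\bh)(\Gs-\bN^\top\bW).
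\]
\item[(c)] In a basis where $\bA=\diag(a_1,\dots,a_r)$,
\[
\bM_p(\bA)_{ii}=\sum_{|\alpha|\le p,\ \alpha_i\ge1}\alpha_i\|\hat f_\alpha\|^2\,a_i^{\alpha_i-1}\prod_{j\ne i}a_j^{\alpha_j}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $\bA\mapsto\bA^{\otimes j}$ is monotone on positive semidefinite matrices and homogeneous of degree $j$.

For (b), write $\bz=\bN^\top\bh+\Gs\bx_\perp$, where $\bx_\perp$ is independent of $\bh$. This gives $\bA(\bW)=\bN^\top\bN$. Conditioning the generating function $\exp(\bu^\top\bz-\|\bu\|^2/2)$ on $\bh$ gives
\begin{equation}\label{eq:mehler}
\E[\mathrm{He}_j(\bz)\mid\bh]=(\bN^\top)^{\otimes j}\mathrm{He}_j(\bh).
\end{equation}
So the degree-$j$ component of $w\bv$ has norm $\|(\bN^{\otimes j}\otimes\bI)\bT_j(\bv)\|$, which is the first identity. Next, differentiating under the expectation gives $\nabla\E[\by\mid\bh]=w\bN^\top$. Differentiation lowers the Hermite degree by one, so the second identity follows. The third is Stein's lemma in $\bx_\perp$, whose covariance is $\bI-\bW^\top\bW$.

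Part (c) follows from $\partial_iH_\alpha=\sqrt{\alpha_i}\,H_{\alpha-\be_i}$ for the normalized Hermite polynomials $H_\alpha$.
\end{proof}

\subsection{Overlaps and Signal-to-Noise Matrices}

\begin{lemma}\label{lem:Phi}
Let $\Sig=\bI$ and $\Pp=\bI-\Gs^\top\Gs$.
\begin{enumerate}
\item[(a)] The map $\Phi$ is monotone, and $\Phi(\gamma\bR)\preceq\gamma\Phi(\bR)$ for $\gamma\ge1$.
\item[(b)] If $\bB$ has full row rank and $\|\bB\Pp\|\le b$ with $b>0$, then $\bA(\bB)\succeq\Phi(b^{-2}\Gs\bB^\top\bB\Gs^\top)$.
\item[(c)] If $\rowsp(\bW)$ is $\bR$-bounded in the sense of \eqref{eq:Rb}, then $\bA(\bW)\preceq\Phi(\bR)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity follows from $\Phi(\bR)=\bI-(\bI+\bR)^{-1}$, and the rest of (a) follows by diagonalizing $\bR$. For $\bB$ of full row rank and $\bC=\bB\Gs^\top$, we have
\[
\bA(\bB)=\bC^\top(\bC\bC^\top+\bB\Pp\bB^\top)^{-1}\bC,\qquad\bC^\top(\bC\bC^\top+b^2\bI)^{-1}\bC=\Phi(b^{-2}\bC^\top\bC).
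\]
This proves (b). In (c), the map $\Pp$ is injective on $\rowsp(\bW)$, so this space has a basis $\bB$ with $\bB\Pp\bB^\top=\bI$. Then \eqref{eq:Rb} says that $\bC^\top\bC\preceq\bR$, and $\bA(\bW)=\Phi(\bC^\top\bC)$.
\end{proof}

\subsection{A Smoothed Singular Value Bound}

\begin{lemma}\label{lem:smooth}
Let $s\le k$, and let $\bC\in\R^{k\times s}$ be any fixed matrix. Let $\bZ\in\R^{k\times s}$ be random, with $\bZ\bv$ Gaussian, of any mean and of covariance at least $c\|\bv\|^2\bI_k$, for every $\bv$. For $\tau\ge1$ and $0<\epsilon\le1/6$,
\[
\mathbb P\big[\|\bZ\|\le\tau\ \text{ and }\ (\bC+\bZ)^\top(\bC+\bZ)\not\succeq\epsilon^2(\bC^\top\bC+\bI)\big]\le C\tau^k\epsilon .
\]
\end{lemma}

\begin{proof}
Let $\bT=(\tau^2\bI+\bC^\top\bC)^{-1/2}$ and $\bY=(\bC+\bZ)\bT$. On the event in question, $\|\bY\|\le2$ and $\sigma_{\min}(\bY)<\epsilon$. Fix an $\epsilon$-net of the unit sphere of $\R^s$ with at most $C\epsilon^{1-s}$ points. Some net point $\bu$ then has $\|\bY\bu\|<3\epsilon\le1/2$.

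This point must have $\|\bT\bu\|\ge1/(4\tau)$. Otherwise $\|\bC\bT\bu\|^2=1-\tau^2\|\bT\bu\|^2\ge15/16$ and $\|\bZ\bT\bu\|\le1/4$, which would give $\|\bY\bu\|>1/2$. For a fixed $\bu$ with $\|\bT\bu\|\ge1/(4\tau)$, the density of $\bY\bu$ is at most $C\tau^k$. A union bound gives probability at most $C\tau^k\epsilon^{k+1-s}\le C\tau^k\epsilon$.
\end{proof}

\subsection{A Self-Normalized Bound}

The following lemma is what allows arbitrary heads in Theorem~\ref{thm:limit}. It makes no assumption on the matrices $\Th_i$, and it asks only that $\xi_i$ be uncorrelated with $\ty_i$.

\begin{lemma}\label{lem:self}
Let $(\ty_i,\xi_i)\in\R^j\times\R$, $i\le n$, be independent, with
\[
\|\ty_i\|\ge1,\qquad\E[\ty_i\ty_i^\top]\succeq\bI,\qquad\E[\xi_i\ty_i]=\mathbf 0,\qquad\E[(1+\xi_i^2)\|\ty_i\|^4]\le\kappa .
\]
Let $\Th_i\in\R^{j\times m}$ be fixed, let $\bS$ have rows $\bs_i^\top=\ty_i^\top\Th_i$, and let $\Proj$ project onto the column space of $\bS$. Then $\bxi=(\xi_i)_{i\le n}$ satisfies $\E\|\Proj\bxi\|^2\le5\kappa^2m$.
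\end{lemma}

\begin{proof}
For $\lambda>0$, let $\bH=\bS(\bS^\top\bS+\lambda\bI)^{-1}\bS^\top$, so that $\mathbf 0\preceq\bH\preceq\bI$ and $\tr\bH\le m$. As $\lambda\downarrow0$, the matrix $\bH$ increases to $\Proj$. It thus suffices to bound $Y=\E[\bxi^\top\bH\bxi]$, which is finite. Define
\[
\bK_i=\Big(\lambda\bI+\sum_{l\ne i}\bs_l\bs_l^\top\Big)^{-1},\quad a_i=\bs_i^\top\bK_i\bs_i,\quad t_i=\tr(\Th_i\bK_i\Th_i^\top),\quad\rho_i=\frac{t_i}{1+t_i}.
\]
Let $\E_i$ integrate over the $i$th pair only. Then $t_i$ does not depend on that pair, $a_i\le\|\ty_i\|^2t_i$, and $\E_ia_i\ge t_i$. The Sherman--Morrison formula gives
\[
H_{ii}=\frac{a_i}{1+a_i}\le\|\ty_i\|^2\rho_i,\qquad o_i:=\sum_{l\ne i}H_{il}\xi_l=\frac{\bs_i^\top\bK_i\sum_{l\ne i}\bs_l\xi_l}{1+a_i}.
\]

\emph{Diagonal terms.} By Cauchy--Schwarz,
\[
t_i^2\le(\E_ia_i)^2\le\E_i[H_{ii}]\,\E_i[a_i+a_i^2]\le\E_i[H_{ii}]\,\kappa\,t_i(1+t_i).
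\]
So $\rho_i\le\kappa\,\E_iH_{ii}$, and $\sum_i\E\rho_i\le\kappa m$. It follows that $Y_0:=\sum_i\E[H_{ii}\xi_i^2]\le\kappa^2m$.

\emph{Off-diagonal terms.} Since $\E[\xi_i\bs_i]=\mathbf 0$, we have $\E_i[\xi_io_i(1+a_i)]=0$. Dividing this by $1+t_i$ and subtracting it from $\E[\xi_io_i]$ gives
\[
\E[\xi_io_i]=\E\Big[\xi_io_i\,\frac{t_i-a_i}{1+t_i}\Big]\le\E\big[|\xi_io_i|\,\|\ty_i\|^2\rho_i\big]\le\tfrac14\E o_i^2+\kappa\,\E\rho_i^2 .
\]
Also $o_i=(\bH\bxi)_i-H_{ii}\xi_i$, so $\sum_i\E o_i^2\le2Y+2Y_0$. Summing over $i$ gives
\[
Y\le Y_0+\tfrac12(Y+Y_0)+\kappa^2m,
\]
and hence $Y\le3Y_0+2\kappa^2m\le5\kappa^2m$.
\end{proof}

\end{document}
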